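# A Short Proof that Empirical Gittins Is Near-Optimal in the M/G/1

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gittins policy minimizes mean response time in the M/G/1 with unknown job sizes, but computing it requires the job size distribution. *Empirical Gittins* uses the empirical distribution of $n$ samples instead. Ramakrishna, Harlev, and Scully recently proved that, with high probability, this costs little. The hardest step in their analysis bounds a certain integral by the harmonic number $h_n$, which they do by splitting and sliding the atoms of the empirical distribution.

We give a short, self-contained proof of their theorem. The harmonic bound follows from averaging over the samples, and the remaining error terms turn out to count large jobs exactly, which removes one of the theorem's two thresholds.

The resulting bound is stronger than the original. The same lemmas also cover the truncated policy, and they give a $\widetilde O(n^{-1/2})$ convergence rate for light-tailed job sizes at fixed load.

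**Key words and phrases:** M/G/1 queue; Gittins index; prevailing index; scheduling from samples

## 1 Introduction

A scheduler that cannot see job sizes can still exploit their distribution. In the M/G/1, the best way to do so for mean response time is the Gittins policy [2, 10]. When the distribution is known only through samples, the obvious thing to try is to treat the samples as the distribution. Ramakrishna et al. [7] proved that this works, and our aim is to explain why as directly as possible. The rest of this section covers:

- (Section 1.1) The problem, and the guarantee we prove.
- (Section 1.2) Prior work, and what makes the existing proof long.
- (Section 1.3) The two observations that shorten it.

### 1.1 Scheduling from samples

Let $F$ be the true job size distribution, and let $G$ be the empirical distribution of $n$ independent samples from $F$. Write $\gamma(H)$ for the Gittins policy built from a distribution $H$. We commit to $\gamma(G)$, run it on jobs drawn from $F$, and compare its mean response time $\mathbb E_{\gamma(G)}[T]$ with that of $\gamma(F)$.

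With high probability, the tails of $F$ and $G$ agree within a factor $e^{\varepsilon}$ up to some threshold $\ell$. We prove that whenever they do,
$$\mathbb E_{\gamma(G)}[T]\le e^{4\varepsilon}\,\mathbb E_{\gamma(F)}[T]+e^{2\varepsilon}(1+h_n)B(\ell).$$
Here $h_n=\sum_{i=1}^n 1/i$, and $B(\ell)$ is an explicit bound on the contribution of jobs larger than $\ell$. This implies the main theorem of Ramakrishna et al. [7, Theorem 5.1], with its constants and under its hypotheses (Corollary 4.2).

### 1.2 Obstacles in prior analyses

One way to analyze a learned policy is to show that its index function is close to the true one. This succeeds when $F$ has finite support [6]. Gast et al. [1] make it succeed for a discretized and shifted variant of empirical Gittins, assuming $F$ has a positive Lipschitz density on a compact interval. It fails for empirical Gittins in general, because the empirical index blows up just before every sample. Moseley et al. [5] compare tails instead of indices, but they treat a modified policy in a model without arrivals.

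The only proof we know of the general result is the original one [7]. It builds on the *WINE* identity [8, 9]. The policy $\gamma(G)$ exactly minimizes a weighted count of jobs, so the task is to show that the weights are mostly near 1. Two steps make this laborious.

- *Bounding every weight by $h_n$* [7, Section 5.1 and Appendices A and C]. A perturbation argument first separates repeated samples. An induction then splits into two cases, according to how the ranks at age zero and at the first atom compare. One case is reduced to the other by sliding the atoms and computing a one-sided derivative.
- *Summing the weights* [7, Section 5.2 and Appendix D.3]. The estimate for a weight deteriorates as the job's age nears $\ell$. A second threshold $k<\ell$ is therefore introduced, and ages on the two sides of $k$ are handled separately.

### 1.3 Contributions and key idea: averaging over the samples

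We keep the weighted count of [7] and replace both steps.

For the first step, think of a job of age $a$ as running up a bill while it is served. Its weight is its expected bill, which is at most the bill $\varphi(a)$ of a job that never finishes. Cut that job's service at a sample $x$ chosen uniformly among those above $a$. By WINE, the part before the cut costs exactly 1 on average. The part after the cut costs at most $\varphi(x)$. Thus
$$\varphi(a)\le 1+\mathbb E[\varphi(x)].$$
This is the familiar recursion for the mean number of records in a random permutation, and it gives $\varphi(a)\le h_n$ at once (Lemma 4.4). Repeated samples need no special treatment.

For the second step, the error in the weight at age $a$ is proportional to $\mathbb P[S>\ell\mid S>a]$, where $S\sim F$. There is no need to bound this uniformly in $a$. Summed over the jobs present, it is the expected number of them that are larger than $\ell$.

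The other ingredients are known, and we credit each where it appears. We nevertheless prove them, including the versions we need of the results that [7] imports from [8] and [12]. The main theorem thus rests only on textbook M/G/1 facts and Doob's maximal inequality. Section 5 gives two byproducts, which the main proof does not use.

## 2 Preliminaries

Jobs arrive as a Poisson process of rate $\lambda$, with i.i.d. sizes distributed as $S\sim F$. The load is $\rho=\lambda\mathbb E[S]<1$, and $\overline F=1-F$ is the tail function. A job's *age* is the service it has received, and the job leaves when its age reaches its size. Preemption is free, and the server may be shared. We write $x\wedge y=\min(x,y)$.

### 2.1 Policies and busy periods

By a *policy* we mean a scheduling rule that is nonclairvoyant, never idles while a job is present, and starts afresh in each busy period. This includes $\gamma(F)$ and $\gamma(G)$. We write $\mathbb E_\pi$ for long-run averages under policy $\pi$, with the samples held fixed. These exist by the renewal-reward theorem.

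Let $N$ be the number of jobs present, and let $A_i$ and $S_i$ be the age and size of the $i$th. All that a policy learns about $S_i$ is that it exceeds $A_i$. So for measurable $f\ge0$,
$$\mathbb E_\pi\Big[\sum_{i=1}^N f(A_i,S_i)\Big]=\mathbb E_\pi\Big[\sum_{i=1}^N \tilde f(A_i)\Big],\qquad\text{where }\tilde f(a)=\mathbb E[f(a,S)\mid S>a].\tag{2.1}$$

We use Little's law, PASTA, and two standard formulas [3]. The work $W$ in the system has mean $\mathbb E[W]=\lambda\mathbb E[S^2]/(2(1-\rho))$, and a busy period started by work $x$ has mean length $x/(1-\rho)$. These yield the following bound, also used in [7].

**Lemma 2.1.** *For every policy $\pi$ and measurable $g\ge0$,*
$$\mathbb E_\pi\Big[\sum_{i=1}^N g(S_i)\Big]\le\frac{\lambda\,\mathbb E\big[g(S)\,(\mathbb E[W]+S)\big]}{1-\rho}.$$

*Proof.* A job leaves no later than the end of the busy period in which it arrives. By PASTA, a job of size $s$ therefore has mean response time at most $(\mathbb E[W]+s)/(1-\rho)$. By Little's law, the left-hand side is $\lambda\mathbb E_\pi[g(S)T]$. ∎

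For $g(s)=\mathbf 1(s>x)$, the bound equals $\lambda B(x)$, where
$$B(x)=\frac{\mathbb E\big[\mathbf 1(S>x)(\mathbb E[W]+S)\big]}{1-\rho}=\frac{\overline F(x)}{1-\rho}\left(\frac{\lambda\mathbb E[S^2]}{2(1-\rho)}+\mathbb E[S\mid S>x]\right).\tag{2.2}$$
The first expression shows that $B$ is nonincreasing.

### 2.2 The empirical distribution

Given $n$ i.i.d. samples from $F$, let $\overline G(t)$ be the fraction of them that exceed $t$, and let $M$ be the largest. Samples are always counted with multiplicity. The following is a form of an inequality of Wellner [12, Lemma 1]. Its short proof is in Appendix A.

**Lemma 2.2.** *Let $\varepsilon\in(0,0.6)$, $\delta\in(0,1)$, and $\ell>0$ satisfy*
$$n\varepsilon^2\,\overline F(\ell)\ge3\log(2/\delta).\tag{2.3}$$
*Then with probability at least $1-\delta$,*
$$e^{-\varepsilon}\overline F(t)\le\overline G(t)\le e^{\varepsilon}\overline F(t)\quad\text{for all }t\in[0,\ell].\tag{2.4}$$

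### 2.3 Empirical Gittins and its prevailing index

The policy $\gamma(G)$ serves the job whose age $a$ has the largest *index*
$$\nu(a)=\sup_{b>a}\frac{\overline G(a)-\overline G(b)}{\int_a^b\overline G(t)\,dt},\tag{2.5}$$
where $\nu(a)=0$ if $\overline G(a)=0$. The index is the reciprocal of the rank used in [7]. As there, ties go to the earliest arrival, except that ties at index 0 go to the latest. The policy $\gamma(F)$ is defined in the same way from $F$.

For $a<M$, the supremum is positive and is attained at a sample $b\in(a,M]$, because moving $b$ left to the nearest sample preserves the numerator and shrinks the denominator. The samples cut $[0,M)$ into finitely many intervals $[x,y)$. On each of them, $\nu$ is continuous and increasing, being a maximum of finitely many such functions. In particular, $\gamma(G)$ never shares the server: it switches jobs only at an arrival, at a completion, or when the served job's age reaches a sample.

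**Definition 2.3.** The *prevailing index* from age $a$ is
$$\nu_a(t)=\inf_{a\le u\le t}\nu(u),\qquad t\ge a.$$

This is Weber's prevailing charge [11], and it is the billing rate of Section 1.3. It is at most $\nu(a)$, it vanishes for $t\ge M$, and it satisfies
$$\nu_a(t)\le\nu_b(t)\quad\text{whenever }a\le b\le t.\tag{2.6}$$

## 3 The cost that empirical Gittins minimizes

In this section we show that $\gamma(G)$ is exactly optimal for a weighted count of jobs, whatever the samples are. For each age $a$ with $\overline F(a)>0$, define the *weight*
$$c(a)=\mathbb E\Big[\int_a^S\nu_a(t)\,dt\;\Big|\;S>a\Big]=\frac1{\overline F(a)}\int_a^\infty\overline F(t)\,\nu_a(t)\,dt,\tag{3.1}$$
and let $\hat N=\sum_{i=1}^N c(A_i)$. This is the pseudonumber of jobs of [7], written as an integral over ages instead of ranks.

**Proposition 3.1.** *For every policy $\pi$, we have $\mathbb E_{\gamma(G)}[\hat N]\le\mathbb E_\pi[\hat N]$.*

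The proof specializes the work decomposition argument of [9, 10].

*Proof.* For $z>0$, let the *$z$-work* of job $i$ be the length of $\{t\in[A_i,S_i):\nu_{A_i}(t)\ge z\}$, and let $V_z$ be the total $z$-work present. Tonelli's theorem and (2.1) give
$$\mathbb E_\pi[\hat N]=\int_0^\infty\mathbb E_\pi[V_z]\,dz.$$
So it suffices to fix $z$ and show that $\gamma(G)$ minimizes the mean of $V=V_z$.

By Section 2.3, the set $I=\{a:\nu(a)\ge z\}$ consists of finitely many maximal intervals $[u,v)\subseteq[0,M)$. Job $i$ has $z$-work $(S_i\wedge v)-A_i$ if $A_i\in[u,v)$, and none if $A_i\notin I$. Thus $V$ falls at a rate $\sigma\le1$, the share of the server given to ages in $I$. It jumps up by $X=(S_i\wedge v)-u$ when job $i$ enters $[u,v)$, which happens on arrival if $u=0$ and during service otherwise. Write $V^-$ for the value of $V$ just before a jump. (Simultaneous jumps are counted one after another. Almost surely, no other jump coincides with an arrival.)

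Start the system empty, and let $\tau$ be the end of a busy period. On $[0,\tau]$, the total fall of $V^2/2$ equals its total rise, so
$$\int_0^\tau V\,dt\ \ge\ \int_0^\tau\sigma V\,dt\ =\sum_{\text{jumps}}\Big(\frac{X^2}2+XV^-\Big)\ \ge\ \sum_{\text{jumps}}\frac{X^2}2+\sum_{\text{arrivals}}XV^-.\tag{3.2}$$
Under $\gamma(G)$, an age outside $I$ is served only when $V=0$. Hence $\sigma=1$ whenever $V>0$, and $V^-=0$ at every jump that is not an arrival. So both inequalities are equalities under $\gamma(G)$.

Now divide by $\tau$ and let $\tau\to\infty$. The sum of $X^2/2$ does not depend on the policy, because a job's jumps are determined by its size. Its long-run rate $C$ is finite, because each job's jumps total at most $M$. By PASTA and the independence of an arriving job's size, the last sum has long-run rate $\rho_z\mathbb E_\pi[V]$, where $\rho_z\le\rho$ is $\lambda$ times the mean $z$-work of a new job. Therefore, whenever $\mathbb E_\pi[V]$ is finite,
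$$\mathbb E_\pi[V]\ge\frac{C}{1-\rho_z},\qquad\text{with equality if }\pi=\gamma(G).$$

It remains to check that $\mathbb E_{\gamma(G)}[V]$ is finite. We have $V\le W_M$, where $W_M$ is the service that the jobs present still need at ages below $M$. Since $\gamma(G)$ gives those ages strict priority, $W_M$ is the work in an M/G/1 with bounded sizes $S\wedge M$, which has finite mean. ∎

## 4 Near-optimality of empirical Gittins

In this section we prove our main bound, which contains the theorem of Ramakrishna et al. Recall $B$ from (2.2).

**Theorem 4.1.** *Let $\varepsilon\in(0,0.6)$, $\delta\in(0,1)$, and $\ell>0$ satisfy (2.3). With probability at least $1-\delta$, for every policy $\pi$, and in particular for $\pi=\gamma(F)$,*
$$\mathbb E_{\gamma(G)}[T]\le e^{4\varepsilon}\,\mathbb E_\pi[T]+e^{2\varepsilon}(1+h_n)B(\ell).$$

**Corollary 4.2** ([7, Theorem 5.1]). *Let $\varepsilon\in(0,0.6)$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
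$$\mathbb E_{\gamma(G)}[T]\le\inf_{\ell>k>0}\ \frac{e^{2\varepsilon}+h_n\overline F(\ell)/\overline F(k)}{e^{-2\varepsilon}-\overline F(\ell)/\overline F(k)}\,\Big(\mathbb E_{\gamma(F)}[T]+(1+h_n)B(k)\Big),$$
*where the infimum is over pairs that satisfy (2.3) and make the denominator positive.*

Given Proposition 3.1, we only need to compare $\hat N$ with $N$. We do so by integrating $\nu_a$ against three functions in turn:

1. Against $\overline G$, the integral is exactly $\overline G(a)$ (Lemma 4.3).
2. Against the constant 1, it is at most $h_n$ (Lemma 4.4).
3. Against $\overline F$, we use the first fact below $\ell$ and the second above $\ell$ (Lemma 4.5).

### 4.1 Integrating the prevailing index

The first lemma is single-job WINE [8, Proposition 15.9] for an empirical distribution. Its proof rederives a standard stopping property of the index [2, Lemma 2.2].

**Lemma 4.3.** *For all $a\ge0$, we have $\int_a^\infty\overline G(t)\,\nu_a(t)\,dt=\overline G(a)$.*

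*Proof.* Induct on the number of samples above $a$. If there are none, both sides vanish. Otherwise, let $b>a$ be a sample attaining the supremum in (2.5). Then $\overline G(a)-\overline G(u)\le\nu(a)\int_a^u\overline G$ for all $u\ge a$, with equality at $u=b$. Subtracting the equality gives
$$\overline G(b)-\overline G(u)\le\nu(a)\int_b^u\overline G\qquad\text{for all }u\ge a.$$
For $u<b$, this says $\overline G(u)-\overline G(b)\ge\nu(a)\int_u^b\overline G$, so $\nu(u)\ge\nu(a)$. Applying it to all $u>b$ gives $\nu(b)\le\nu(a)$. Hence $\nu_a$ equals $\nu(a)$ on $[a,b)$ and equals $\nu_b$ on $[b,\infty)$. By the inductive hypothesis at $b$,
$$\int_a^\infty\overline G\,\nu_a=\nu(a)\int_a^b\overline G+\int_b^\infty\overline G\,\nu_b=\big(\overline G(a)-\overline G(b)\big)+\overline G(b).\qquad∎$$

The next lemma takes the place of Section 5.1 and Appendices A and C of [7].

**Lemma 4.4.** *If exactly $m$ samples exceed $a$, then $\int_a^\infty\nu_a(t)\,dt\le h_m$, where $h_0=0$.*

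*Proof.* Induct on $m$. If $m=0$, then $\nu_a=0$. Otherwise, let $x_1\ge\dots\ge x_m$ be the samples above $a$. Multiplied by $n$, Lemma 4.3 says $\sum_j\int_a^{x_j}\nu_a=m$. At most $j-1$ samples exceed $x_j$, so (2.6) and the inductive hypothesis give
$$m\int_a^\infty\nu_a=\sum_{j=1}^m\Big(\int_a^{x_j}\nu_a+\int_{x_j}^\infty\nu_a\Big)\le m+\sum_{j=1}^m h_{j-1}=m+\sum_{i=1}^m\frac{m-i}{i}=m\,h_m.\qquad∎$$

The third lemma splits (3.1) at $\ell$, as is done in the proof of [7, Theorem 5.5].

**Lemma 4.5.** *Suppose (2.4) holds, and let $q(a)=\mathbb P[S>\ell\mid S>a]$. For all $a$ with $\overline F(a)>0$,*
$$e^{-2\varepsilon}-q(a)\le c(a)\le e^{2\varepsilon}+h_n\,q(a).$$

*Proof.* Lemma 4.4 gives $0\le c(a)\le h_n$. This settles the case $a\ge\ell$, where $q(a)=1$. For $a<\ell$, by (2.4) and Lemmas 4.3 and 4.4,
$$\overline F(a)c(a)\le e^{\varepsilon}\int_a^\ell\overline G\,\nu_a+\overline F(\ell)\int_\ell^\infty\nu_a\le e^{\varepsilon}\overline G(a)+h_n\overline F(\ell)\le e^{2\varepsilon}\overline F(a)+h_n\overline F(\ell).$$
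Also, $\int_\ell^\infty\overline G\,\nu_a\le\int_\ell^\infty\overline G\,\nu_\ell=\overline G(\ell)$ by (2.6) and Lemma 4.3, so
$$\overline F(a)c(a)\ge e^{-\varepsilon}\int_a^\ell\overline G\,\nu_a\ge e^{-\varepsilon}\big(\overline G(a)-\overline G(\ell)\big)\ge e^{-2\varepsilon}\overline F(a)-\overline F(\ell).$$
Divide by $\overline F(a)$ and use $q(a)=\overline F(\ell)/\overline F(a)$. ∎

### 4.2 From weights to response time

*Proof of Theorem 4.1.* We may assume $\mathbb E[S^2]<\infty$, since otherwise $B(\ell)=\infty$. By Lemma 2.2, it suffices to prove the bound when (2.4) holds. Under any policy $\pi$, (2.1) and Lemma 2.1 give
$$\mathbb E_\pi\Big[\sum_{i=1}^N q(A_i)\Big]=\mathbb E_\pi\Big[\sum_{i=1}^N\mathbf 1(S_i>\ell)\Big]\le\lambda B(\ell).$$
Summing Lemma 4.5 over the jobs present and applying Proposition 3.1, we obtain
$$e^{-2\varepsilon}\mathbb E_{\gamma(G)}[N]-\lambda B(\ell)\le\mathbb E_{\gamma(G)}[\hat N]\le\mathbb E_\pi[\hat N]\le e^{2\varepsilon}\mathbb E_\pi[N]+h_n\lambda B(\ell).$$
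Rearranging and applying Little's law finishes the proof. ∎

*Proof of Corollary 4.2.* For each admissible pair $(k,\ell)$, the leading fraction is at least $e^{4\varepsilon}$, and $B(k)\ge B(\ell)$. By Theorem 4.1, the expression under the infimum is therefore a nonrandom number $y$ with $\mathbb P\big[\mathbb E_{\gamma(G)}[T]\le y\big]\ge1-\delta$. Distribution functions are right-continuous, so the same holds for the infimum of these numbers. ∎

## 5 Truncation and convergence rates

In this section we draw two more conclusions from Proposition 3.1, each by changing only the estimate of $c(a)$.

### 5.1 The truncated policy

Let $G_\ell$ be the empirical distribution of the samples after each is capped at $\ell$. We recover the companion bound of [7, Theorem 4.1].

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, with probability at least $1-\delta$,*
$$\mathbb E_{\gamma(G_\ell)}[T]\le e^{4\varepsilon}\mathbb E_{\gamma(F)}[T]+\frac{\overline F(\ell)}{1-\rho}\left(\frac{\lambda\mathbb E[(S\wedge\ell)^2]}{2(1-\rho)}+\mathbb E[S\mid S>\ell]\right).$$

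The statement in [7] conditions on $S\ge\ell$, which differs only if $F$ has an atom at $\ell$. In that case the proof there uses $\overline F(\ell)$ for $\mathbb P[S\ge\ell]$, and under that reading our bound is no larger.

*Proof.* Assume (2.4), and define $\nu$ and $c$ from $G_\ell$, whose largest sample is then $M=\ell$. The integral (3.1) now stops at $\ell$. So Lemma 4.3 and (2.4) give $c(a)\in[e^{-2\varepsilon},e^{2\varepsilon}]$ for $a<\ell$, while $c(a)=0$ for $a\ge\ell$. By Proposition 3.1, the mean number of jobs of age below $\ell$ under $\gamma(G_\ell)$ is at most $e^{4\varepsilon}\mathbb E_{\gamma(F)}[N]$.

Every other job present has size $S>\ell$. By the tie-breaking rule, no earlier arrival is served past age $\ell$ while such a job is present. Its response time is thus at most a busy period started by $W_\ell+S$, with $W_\ell$ as in the proof of Proposition 3.1. Since $\mathbb E[W_\ell]\le\lambda\mathbb E[(S\wedge\ell)^2]/(2(1-\rho))$, Little's law gives the result. ∎

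### 5.2 A faster rate from additive closeness

Lemma 4.4 also lets us compare the two tails additively. We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [4]: for every $F$ and $p>0$,
$$\mathbb P\Big[\sup_t|\overline G(t)-\overline F(t)|>p\Big]\le2e^{-2np^2}.$$

**Theorem 5.2.** *Suppose $\mathbb E[S^2]<\infty$, $\delta\in(0,1)$, and $p=\sqrt{\log(2/\delta)/(2n)}<1$. With probability at least $1-\delta$,*
$$\mathbb E_{\gamma(G)}[T]\le\mathbb E_{\gamma(F)}[T]+\frac{2(1+h_n)}{1-\rho}\Big(p\,\mathbb E[W]+\int_0^\infty\big(p\wedge\overline F(t)\big)\,dt\Big).$$

*Proof.* With probability at least $1-\delta$, we have $|\overline G-\overline F|\le p$ everywhere. Lemmas 4.3 and 4.4 then give
$$\overline F(a)\,|c(a)-1|=\Big|\int_a^\infty(\overline F-\overline G)\,\nu_a+\overline G(a)-\overline F(a)\Big|\le(1+h_n)\,p.$$
Choose $x\ge0$ and $\kappa\in[0,1]$ so that $g(s)=\mathbf 1(s>x)+\kappa\mathbf 1(s=x)$ has $\mathbb E[g(S)]=p$. Then $\mathbb E[g(S)\mid S>a]$ is $p/\overline F(a)$ for $a<x$ and is 1 for $a\ge x$. Since $0\le c\le h_n$, in both cases
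$$|c(a)-1|\le(1+h_n)\,\mathbb E[g(S)\mid S>a].$$
By (2.1) and Lemma 2.1, every policy $\pi$ satisfies
$$\big|\mathbb E_\pi[\hat N]-\mathbb E_\pi[N]\big|\le\frac{\lambda(1+h_n)}{1-\rho}\big(p\,\mathbb E[W]+\mathbb E[g(S)S]\big).$$
Moreover, $\mathbb E[g(S)S]=\int_0^\infty\mathbb E[g(S)\mathbf 1(S>t)]\,dt\le\int_0^\infty(p\wedge\overline F(t))\,dt$. Apply this to both sides of Proposition 3.1 and use Little's law. ∎

Fix the load, suppose $\overline F(t)=O(t^{-\alpha})$ with $\alpha>2$, and let $\widetilde O$ hide logarithmic factors. The integral is $O(p^{1-1/\alpha})$, so the error is $\widetilde O(n^{-(\alpha-1)/(2\alpha)})$. The corresponding exponents in [7, Section 6] are smaller: $(\alpha-1)/(4\alpha-3)$ without truncation and $(\alpha-1)/(3\alpha-2)$ with it. For exponentially decaying tails, the error is $\widetilde O(n^{-1/2})$. So the $n^{-1/3}$ barrier conjectured for light tails in [7, Section 8.1] does not hold.

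## 6 Future work

Like the bound it simplifies, Theorem 4.1 is informative only when $S$ has finite variance. That assumption enters solely through Lemma 2.1, so a better estimate of the number of large jobs would extend the result. We also do not know whether the rates in Section 5.2 are the best achievable from $n$ samples, either at fixed load or as $\rho\to1$.

## A Deferred proof of the concentration bound

We use the standard martingale argument for such ratio bounds.

*Proof of Lemma 2.2.* Let $p=\overline F(\ell)$, which is positive by (2.3), and let $Y_t=\overline G(t)/\overline F(t)$ for $t\in[0,\ell]$. A sample known to exceed $s$ exceeds $t\ge s$ with probability $\overline F(t)/\overline F(s)$. So $Y$ is a bounded right-continuous martingale for the filtration that reveals, at time $t$, the samples that are at most $t$.

For $\theta=\pm\varepsilon$, the process $\exp(\theta npY_t)$ is therefore a submartingale. Since $npY_\ell$ is Binomial$(n,p)$, its final value has mean $(1+p(e^\theta-1))^n\le\exp(np(e^\theta-1))$. Doob's maximal inequality gives
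$$\mathbb P\Big[\sup_{t\le\ell}\theta Y_t\ge\theta e^\theta\Big]\le\exp\big(-np\,(\theta e^\theta-e^\theta+1)\big).$$
By Jensen's inequality for the density $2u/\varepsilon^2$ on $[0,\varepsilon]$, and because $e^{-0.4}>2/3$,
$$\theta e^\theta-e^\theta+1=\int_0^\theta ue^u\,du\ge\int_0^\varepsilon ue^{-u}\,du\ge\frac{\varepsilon^2}2e^{-2\varepsilon/3}\ge\frac{\varepsilon^2}3.$$
If (2.4) fails, then the event above occurs for one of the two values of $\theta$. This has probability at most $2e^{-np\varepsilon^2/3}\le\delta$. ∎
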